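# The Critical Perturbation Radius of Sharpness-aware Minimization under Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

On overparameterized models that satisfy the Polyak–Łojasiewicz (PL) condition, unnormalized stochastic sharpness-aware minimization (SAM) converges linearly if its perturbation radius $\rho$ is small. For $\beta$-smooth losses and PL constant $\mu$, existing single-sample guarantees require $\rho\lesssim 1/(\beta\kappa)$, where $\kappa=\beta/\mu$. In this work, we determine how large the radius can be. First, we prove linear convergence for every $\rho<1/(\beta\sqrt\kappa)$, and show that this threshold is optimal, including its leading constant as $\kappa\to\infty$. Next, for batch size $B$ and a $\lambda$-smooth training loss, we prove that the critical radius has order

$$\min\Big\{\frac{B}{\beta\sqrt\kappa},\ \frac1\lambda\sqrt{\frac B\kappa},\ \frac1\lambda\Big\}.$$

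Below it, SAM keeps the rate known for SGD. Above it, no step-size schedule guarantees any progress, provided that $\lambda/\mu$ exceeds a universal constant. Finally, we give a problem with three data points and three parameters on which single-sample SAM is trapped forever at a radius of the critical order.

## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient after a short ascent step, with the aim of steering training toward flat minima. The size of that step is set by the perturbation radius $\rho$. At $\rho=0$ the method is SGD, so a convergence theory for SAM is informative only to the extent that it allows $\rho$ to be large.

Shin et al. (2023) proved that unnormalized stochastic SAM converges linearly on smooth PL problems that interpolate the data. They also found in experiments that the best radius for generalization tends to grow with the model. Their theorem, however, needs $\beta\rho$ to be of order $1/\kappa$. The later and more general analysis of Oikonomou and Loizou (2025) has the same restriction.

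This leaves open whether the restriction belongs to the algorithm or to the proofs. We answer this question for every batch size, under the assumptions of Shin et al. Our contributions are the following.

- **Section 3.** We prove linear convergence up to an explicit radius $\rho_B$, which for single samples exceeds the earlier range by a factor of order $\sqrt\kappa$. A lower bound valid for all step sizes shows that $\rho_B$ is optimal up to a universal factor. For $B=1$ that factor is $1+O(\kappa^{-1/2})$.
- **Section 4.** We trace the threshold to three sources of bias, which scale differently with the batch size. Each of them alone can stop SAM.
- **Section 5.** We extend the guarantee beyond interpolation, construct a permanent trap in dimension three, and show that our rate for SAM is optimal among constant step sizes.
- **Overall.** Up to universal constants, we identify the pairs of radius and constant step size for which overparameterization guarantees linear convergence of SAM.

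## 2 Background

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ and write $f^\star=\inf f$. At step $t$, unnormalized mini-batch SAM (Andriushchenko and Flammarion, 2022) draws $B$ indices independently and uniformly. With $g_t=\frac1B\sum_{j=1}^B\nabla f_{i_j}$, it sets

$$y_t=x_t+\rho\, g_t(x_t),\qquad x_{t+1}=x_t-\eta_t\, g_t(y_t). \tag{1}$$

Throughout, SAM means (1). We fix $0<\mu\le\lambda\le\beta$ and use four assumptions.

- **(A1)** Each $f_i$ is nonnegative and $\beta$-smooth, that is, $\nabla f_i$ is $\beta$-Lipschitz.
- **(A2)** $f$ is $\lambda$-smooth.
- **(A3)** (PL) $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.
- **(A4)** (Interpolation) Some $x^\star$ has $f_i(x^\star)=0$ for all $i$.

These are the assumptions of Shin et al., whose PL constant is $\alpha=2\mu$. Nonnegativity enters their proof through the inequality $\|\nabla f_i\|^2\le2\beta f_i$. Let $\mathcal F$ be the class of problems, with any $n$ and $d$, that satisfy (A1)–(A4). Put

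$$\kappa=\frac\beta\mu,\qquad \kappa_B=1+\frac{\kappa-1}B .$$

On $\mathcal F$, SGD reduces the expected loss by a factor $\epsilon$ in $O(\frac\lambda\mu\kappa_B\log\frac1\epsilon)$ steps (Bassily et al., 2018). For SAM with $B=1$, Theorem 6.6 of Shin et al. reads as follows in our notation. If $\theta_0=\frac{\kappa+1}2\beta\rho\le1$ and $\eta=\frac{1-\theta_0}{(1+\beta\rho)^2\lambda\kappa}$, then

$$\mathbb E f(x_t)\le\big(1-(1-\theta_0)\mu\eta\big)^t f(x_0). \tag{2}$$

The step size in their mini-batch version is positive only for $\rho<2/(\beta(\kappa_B+1))$. Oikonomou and Loizou (2025, Theorem 3.2) allow arbitrary sampling and do not need interpolation. On $\mathcal F$, their condition becomes $\rho\le1/(\beta(2\kappa_B+1))$. To our knowledge, these are the largest ranges established for this class.

Larger radii are known in special cases. Full-batch SAM converges for $\rho<1/\lambda$ (Andriushchenko and Flammarion, 2022; Khanh et al., 2024), and the deterministic theory now covers clipped and curvature-scaled perturbations (Adly and Le, 2026; Oikonomou and Loizou, 2026b). If every $f_i$ is convex and $f$ is strongly convex, interpolation gives linear convergence for $\rho<1/\beta$ (Oikonomou and Loizou, 2026a). On the negative side, Si and Yun (2023) show that *normalized* SAM need not converge. Their perturbation keeps a fixed length near a minimizer, whereas the perturbation in (1) vanishes there.

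## 3 Key result: SAM converges linearly up to a critical radius

Our results are stated in terms of

$$\rho_B=\frac{B}{\beta\sqrt\kappa+\lambda\sqrt{(B-1)(\kappa+B-2)}}\ \asymp\ \min\Big\{\frac{B}{\beta\sqrt\kappa},\ \frac1\lambda\sqrt{\frac B\kappa},\ \frac1\lambda\Big\}, \tag{3}$$

where $\asymp$ hides universal constants. Table 1 compares this radius with the earlier ones.

| Radius | $B=1$ | General $B$ | $B\to\infty$ |
|---|---|---|---|
| Shin et al. (2023) | $\frac2{\beta(\kappa+1)}$ | at most $\frac2{\beta(\kappa_B+1)}$ | at most $\frac1\beta$ |
| Oikonomou and Loizou (2025) | $\frac1{\beta(2\kappa+1)}$ | $\frac1{\beta(2\kappa_B+1)}$ | $\frac1{3\beta}$ |
| Convergence (Theorem 3.1) | $\frac1{\beta\sqrt\kappa}$ | $\rho_B$ | $\frac1\lambda$ |
| Failure (Theorem 3.3) | $\frac1{\beta(\sqrt\kappa-12)}$ | $C\rho_B$ | $\frac C\lambda$ |

*Table 1. The first three rows are radii below which linear convergence is guaranteed on $\mathcal F$. The last row gives radii from which no guarantee is possible, when $\lambda\ge C\mu$.*

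### 3.1 SAM keeps the rate of SGD below the critical radius

**Theorem 3.1.** *Assume (A1)–(A4), and let $B\ge1$ and $0\le\rho<\rho_B$. Put $\theta=\rho/\rho_B$ and $M=\min\{(1+\beta\rho)^2,12\}$. For every constant step size*

$$0<\eta\le\frac{1-\theta}{M\lambda\kappa_B},$$

*the iterates of SAM satisfy*

$$\mathbb E f(x_t)\le\big(1-(1-\theta)\mu\eta\big)^t f(x_0).$$

The proof is in Appendix A.

For $B=1$ and the largest allowed step, this is exactly (2) with $(\kappa+1)/2$ replaced by $\sqrt\kappa$. The radius, the step size and the rate therefore all improve. For any $B$ and any $\rho\le\rho_B/2$, the expected loss falls by a factor $\epsilon$ within $\lceil48\frac\lambda\mu\kappa_B\log\frac1\epsilon\rceil$ steps, which is the SGD bound up to a constant. When $\lambda\ll\beta$ and $B$ is large, this includes radii far above $1/\beta$.

### 3.2 No step size rescues SAM above the critical radius

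We use a strong notion of failure, in which the step sizes may be chosen with knowledge of the problem and of all the samples.

**Definition 3.2.** (Stalling) SAM *stalls* at radius $\rho$ if, for every $T\ge1$ and $\delta\in(0,1)$, there are a problem in $\mathcal F$ and a point $x_0$ with $f(x_0)>0$ such that, with probability at least $1-\delta$,

$$f(x_t)\ge(1-\delta)f(x_0)\quad\text{for all }t\le T\text{ and all }\eta_0,\dots,\eta_{T-1}\ge0 .$$

**Theorem 3.3.** *There is a universal constant $C$ with the following property. Let $\lambda\ge C\mu$, $B\ge1$ and $\rho>0$. Then SAM stalls if*

$$\text{(a)}\quad \rho\ge C\rho_B,\qquad\text{or}\qquad\text{(b)}\quad \frac1\rho\le\frac{\beta(\sqrt\kappa-11)}B-\mu .$$

The proof is in Appendix B.

To combine the two theorems, fix a radius and a sequence of step sizes. Let $\Gamma_T$ be the supremum of $\mathbb E f(x_T)/f(x_0)$ over all problems in $\mathcal F$ and all $x_0$ with $f(x_0)>0$. The *critical radius* $\rho_{\rm crit}(B)$ is the supremum of the radii for which $\Gamma_T<1$ for some $T$ and some nonnegative step sizes.

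**Corollary 3.4.** *If $\lambda\ge C\mu$, then $\rho_B\le\rho_{\rm crit}(B)\le C\rho_B$ for every $B$. If also $B\le\kappa$, then $\rho_{\rm crit}(B)\le B/(\beta(\sqrt\kappa-12))$. In particular,*

$$\frac1{\beta\sqrt\kappa}\le\rho_{\rm crit}(1)\le\frac1{\beta(\sqrt\kappa-12)} .$$

*Proof.* The lower bound is Theorem 3.1. Stalling gives $\Gamma_T\ge(1-\delta)^2$ for every $\delta$, and hence $\Gamma_T\ge1$. If $B\le\kappa$, then $\mu\le\beta/B$, so $\rho\ge B/(\beta(\sqrt\kappa-12))$ implies (b). Here we take $C>144$, so that $\sqrt\kappa>12$. ∎

Thus $\rho_{\rm crit}(B)/\rho_B\to1$ whenever $\kappa\to\infty$ with $\lambda\ge C\mu$, $B\le\kappa$ and $\lambda\sqrt{B-1}/\beta\to0$.

## 4 Understanding why the critical radius grows with the batch size

This section explains the form of (3). The full arguments are in the appendices.

### 4.1 Each sample produces only a small share of the perturbation

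SAM decreases the expected loss at small step sizes as long as the bias of $g_t(y_t)$ is smaller than $\|\nabla f(x_t)\|$. This is the inexact-gradient view taken by Khanh et al. (2024) in the deterministic case. Smoothness bounds the bias by $\beta\rho\,\mathbb E\|g_t(x_t)\|$, which is at most $\beta\rho\sqrt{\kappa_B}\|\nabla f(x_t)\|$. For $B=1$ this elementary estimate already gives $\rho_1$. The proof of (2) loses a further factor of order $\sqrt\kappa$ because it applies Young's inequality with equal weights.

For larger batches the estimate is itself wasteful. The constant $\beta$ is needed only for the dependence between a loss and the point at which it is evaluated, and each sample enters that point with weight $1/B$. Once this share is removed, the sample is independent of the point. Its gradient then averages to that of $f$, which is $\lambda$-smooth. The relative bias is therefore at most

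$$\underbrace{\frac{\rho\beta\sqrt\kappa}B}_{\text{own share}}+\underbrace{\frac{\rho\lambda\sqrt{(B-1)(\kappa+B-2)}}B}_{\text{rest of the batch}}=\frac\rho{\rho_B}.$$

This is the leave-one-out idea of algorithmic stability (Bousquet and Elisseeff, 2002), applied inside one batch. To keep the step size of SGD when $\beta\rho\gg1$, we also need a second-moment bound without the factor $(1+\beta\rho)^2$. We obtain it by removing two samples at a time, in the manner of Feldman and Vondrák (2018).

### 4.2 Every source of bias can cancel the gradient

Each term of the minimum in (3) has its own obstruction.

1. **A sample's own share.** Each sample pushes a private coordinate, and a mixed second derivative of size about $\beta$ turns this push into a force opposing $\nabla f$. In this example the training loss is exactly $\frac\mu2\|x\|^2$. Hence strong convexity of $f$ cannot replace convexity of the $f_i$ in the result of Oikonomou and Loizou (2026a).
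2. **The noise of the whole batch.** The ascent step has a transverse component of length about $\rho\sqrt{\kappa/B}\,\|\nabla f\|$. A $\lambda$-smooth PL function can lose its slope in the useful direction within a distance of order $\|\nabla f\|/\lambda$.
3. **The mean of the batch.** For $\rho\gtrsim1/\lambda$, a noiseless ascent step can land on a global minimizer, so that the update is zero.

## 5 Further merits and caveats of a large radius

**The enlarged range does not depend on interpolation.** Without (A4), the same radii and step sizes give linear convergence to a neighborhood whose size is proportional to $f^\star$. The precise statement is Theorem A.3.

**Three data points can trap SAM forever.** In Theorem 3.3 the number of data points may grow with the horizon. The next result shows that failure at the critical order also occurs on one small problem, from an open set of initial points.

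**Theorem 5.1.** *There is a universal constant $C$ with the following property. Let $B=1$, $\lambda\ge C\sqrt{\beta\mu}$ and $C\rho_1\le\rho\le1/\lambda$. Then there are a problem in $\mathcal F$ with $n=d=3$ and $C^\infty$ losses, and a nonempty open set $V$ with $\inf_Vf>0$, such that SAM never leaves $V$. This holds for every order of the samples and all step sizes $\eta_t\in[0,2/\beta]$.*

The proof is in Appendix C. On the same problem, Theorem 3.1 gives linear convergence from every initial point once the radius is below $\rho_1$.

**The ascent step does not buy a faster rate.** SAM queries each batch twice, so one might hope that some radius permits longer steps than Theorem 3.1 allows. In the worst case it does not.

**Theorem 5.2.** *There is a universal constant $C$ with the following property. Let $\lambda\ge C\mu$. For every $B\ge1$, $\rho\ge0$, constant step size $\eta>0$ and $T\ge1$,*

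$$\Gamma_T\ge\exp\Big(-\frac{C\mu T}{\lambda\kappa_B}\Big).$$

*Moreover, $\Gamma_T\ge1$ if $\eta\ge C/(\lambda\kappa_B)$.*

The proof is in Appendix D.

## 6 Conclusion

On smooth interpolating PL problems, the region in which SAM has a uniform linear rate is, up to universal constants, the rectangle $\rho\lesssim\rho_B$, $\eta\lesssim1/(\lambda\kappa_B)$. For single samples, the critical radius is $(1+o(1))\sqrt{\mu/\beta^3}$. We close with the limits of these results.

**Constants.** The lower bounds assume that $\lambda/\mu$ exceeds a universal constant, which we have not optimized. We identify the leading constant of the critical radius only in a regime where the first term of (3) dominates.

**Worst case and particular models.** The critical radius concerns guarantees that hold over the whole class, as (2) does. A particular network may tolerate a larger radius. We prove permanent failure at the critical order for $B=1$ and $\lambda\gtrsim\sqrt{\beta\mu}$, and leave the general case open.

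**Normalization.** Like (2), our results concern the unnormalized method. Normalization changes the dynamics near minimizers (Dai et al., 2023; Si and Yun, 2023), and calls for a separate analysis.

## A Proof of Theorem 3.1

In this appendix we assume only (A1)–(A3). Define

$$N(x)=\big(\|\nabla f(x)\|^2+2\mu f^\star\big)^{1/2}.$$

This function is $\lambda$-Lipschitz by (A2), and it equals $\|\nabla f\|$ under (A4). For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We need two lemmas.

**Lemma A.1.** *For every $x$ and independent uniform indices $i_1,\dots,i_k$,*

$$\mathbb E\Big\|\sum_{j=1}^k\nabla f_{i_j}(x)\Big\|^2\le k(\kappa+k-1)N(x)^2 .$$

*Proof.* By (A1), $0\le f_i(x-\nabla f_i(x)/\beta)\le f_i(x)-\|\nabla f_i(x)\|^2/(2\beta)$. Averaging and using (A3) gives $\mathbb E\|\nabla f_i(x)\|^2\le2\beta f(x)\le\kappa N(x)^2$. Each of the $k(k-1)$ cross terms has expectation $\|\nabla f(x)\|^2\le N(x)^2$. ∎

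The second lemma controls the bias and the second moment of the SAM gradient.

**Lemma A.2.** *Fix $x$, let $g=\frac1B\sum_j\nabla f_{i_j}$, and put $G=g(x+\rho g(x))$. If $\theta=\rho/\rho_B\le1$, then*

$$\|\mathbb EG-\nabla f(x)\|\le\theta N(x),\qquad \mathbb E\|G\|^2\le M\kappa_BN(x)^2 .$$

*Proof.* Write $N=N(x)$ and $\theta=u+v$, where

$$u=\frac{\rho\beta\sqrt\kappa}B,\qquad v=\frac{\rho\lambda\sqrt{(B-1)(\kappa+B-2)}}B .$$

We bound the bias, then the correlations within the batch, and then the second moment.

**Step 1.** Let $y=x+\rho g(x)$ and $y^{(j)}=y-\frac\rho B\nabla f_{i_j}(x)$. The point $y^{(j)}$ does not depend on $i_j$. Lemma A.1 with $k=1$ and $k=B-1$ gives

$$\beta\|y-y^{(j)}\|_{L^2}\le uN,\qquad \lambda\|y^{(j)}-x\|_{L^2}\le vN. \tag{4}$$

Decompose

$$G=\frac1B\sum_{j=1}^B\big(\Delta_j+\nabla f(y^{(j)})+\xi_j\big), \tag{5}$$

where

$$\Delta_j=\nabla f_{i_j}(y)-\nabla f_{i_j}(y^{(j)}),\qquad \xi_j=\nabla f_{i_j}(y^{(j)})-\nabla f(y^{(j)}).$$

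Given the other indices, $\xi_j$ has mean zero. By (4), $\|\Delta_j\|_{L^2}\le uN$ and $\|\nabla f(y^{(j)})-\nabla f(x)\|_{L^2}\le vN$. This proves the bias bound.

**Step 2.** Suppose $B\ge2$. Let $y'=y^{(1)}-\frac\rho B\nabla f_{i_2}(x)$, which depends on neither $i_1$ nor $i_2$. For $j=1,2$, put $\xi_j'=\nabla f_{i_j}(y')-\nabla f(y')$.

The vector $\xi_1'$ does not depend on $i_2$, while $\xi_2$ and $\xi_2'$ have mean zero over $i_2$. Hence $\mathbb E\langle\xi_1',\xi_2\rangle=\mathbb E\langle\xi_1',\xi_2'\rangle=0$, and by symmetry $\mathbb E\langle\xi_1,\xi_2'\rangle=0$. By Cauchy–Schwarz and exchangeability,

$$\mathbb E\langle\xi_1,\xi_2\rangle=\mathbb E\langle\xi_1-\xi_1',\,\xi_2-\xi_2'\rangle\le\mathbb E\|\xi_1-\xi_1'\|^2 .$$

Now $\xi_1-\xi_1'$ is $\nabla f_{i_1}(y^{(1)})-\nabla f_{i_1}(y')$ minus its mean over $i_1$. Its second moment is therefore at most $\beta^2\mathbb E\|y^{(1)}-y'\|^2\le u^2N^2$. With $Y=\|\xi_1\|_{L^2}$, we obtain

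$$\Big\|\frac1B\sum_j\xi_j\Big\|_{L^2}\le\Big(\frac{Y^2}B+u^2N^2\Big)^{1/2}\le\frac Y{\sqrt B}+uN. \tag{6}$$

This bound also holds trivially for $B=1$.

**Step 3.** Let $X=\|\nabla f(y^{(1)})\|_{L^2}$. By (4), $X\le\|N(y^{(1)})\|_{L^2}\le(1+v)N$. Conditioning on $y^{(1)}$ and applying Lemma A.1 at that point,

$$X^2+Y^2=\mathbb E\|\nabla f_{i_1}(y^{(1)})\|^2\le\kappa(1+v)^2N^2 .$$

It follows that

$$X^2+\frac{Y^2}B=\frac{B-1}BX^2+\frac{X^2+Y^2}B\le\kappa_B(1+v)^2N^2 .$$

Combining (5) and (6), and using $\kappa_B\ge1$ and $u+v\le1$,

$$\|G\|_{L^2}\le2uN+X+\frac Y{\sqrt B}\le\big(2u+\sqrt2(1+v)\big)\sqrt{\kappa_B}\,N\le(2+\sqrt2)\sqrt{\kappa_B}\,N .$$

Since $(2+\sqrt2)^2<12$, this gives $\mathbb E\|G\|^2\le12\kappa_BN^2$. Finally, $\|G\|\le(1+\beta\rho)\|g(x)\|$ by (A1), so Lemma A.1 with $k=B$ gives $\mathbb E\|G\|^2\le(1+\beta\rho)^2\kappa_BN^2$. ∎

Theorem 3.1 is the case $f^\star=0$ of the following statement.

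**Theorem A.3.** *Assume (A1)–(A3), take $\rho$ and $\eta$ as in Theorem 3.1, and put $\nu=M\lambda\kappa_B\eta$. Then*

$$\mathbb Ef(x_t)-f^\star\le\big(1-(1-\theta)\mu\eta\big)^t\big(f(x_0)-f^\star\big)+\frac{\theta+\nu}{1-\theta}f^\star .$$

*Proof.* Let $\gamma=\|\nabla f(x_t)\|$ and $N=N(x_t)$. Then $N^2=\gamma^2+2\mu f^\star$ and $\gamma N\le\gamma^2+\mu f^\star$. By (A2) and Lemma A.2,

$$\begin{aligned}\mathbb E[f(x_{t+1})\mid x_t]&\le f(x_t)-\eta\gamma^2+\eta\theta\gamma N+\tfrac12\eta\nu N^2\\&\le f(x_t)-\eta\big(1-\theta-\tfrac\nu2\big)\gamma^2+\eta\mu(\theta+\nu)f^\star .\end{aligned}$$

Since $\nu\le1-\theta$, (A3) gives

$$\mathbb E[f(x_{t+1})\mid x_t]-f^\star\le\big(1-(1-\theta)\mu\eta\big)\big(f(x_t)-f^\star\big)+\eta\mu(\theta+\nu)f^\star .$$

Taking expectations and summing the geometric series completes the proof. ∎

## B Proof of Theorem 3.3

Replacing $f_i$ by $f_i/\mu$ and $(\rho,\eta_t)$ by $(\mu\rho,\mu\eta_t)$ leaves the iterates unchanged. In Appendices B–D we therefore take $\mu=1$, so that $\beta=\kappa\ge\lambda\ge C$. The constants $C_1,C_2,\dots$ are universal, and $C$ is chosen large in terms of them.

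Several constructions use points $x=(s,z)$ with $s\in\mathbb R$, and attach each loss to one of $n$ coordinates of $z$. We call a run *fresh* if its first $BT$ samples are attached to distinct coordinates. This event does not depend on the step sizes, and it has probability at least $1-(BT)^2/n$. Placing the noise in new orthogonal directions is a standard device in lower bounds; see Drori and Shamir (2020).

### B.1 Stalling caused by the mean of the batch

The first example is a fixed point whose perturbed point is a minimizer. For related spurious fixed points of normalized SAM, see Si and Yun (2023) and Park et al. (2025).

**Lemma B.1.** *There is a universal $C_1\ge1$ such that SAM stalls if $\lambda\ge C_1^2$ and $\rho\lambda\ge C_1$.*

*Proof.* Let $e=(1,0)\in\mathbb R^2$. Fix a $C^\infty$ function $\vartheta$ equal to $\pi$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Let $\Phi$ rotate each point $x$ about $e$ by the angle $\vartheta(\|x-e\|)$. This is a diffeomorphism that preserves the disc $\|x-e\|\le\frac12$ and is the identity outside it.

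Let $\Phi_1$ be its first coordinate, and put $Q=\frac12\max\{\Phi_1,0\}^2$. Outside the disc, $Q(s,z)=\frac12\max\{s,0\}^2$. On the disc, $\Phi_1\ge\frac12$, so $Q$ is $C^\infty$ there. Also, $\nabla\Phi_1$ never vanishes and is constant outside the disc. By compactness there is $C_1\geq1$ such that $Q$ is $C_1$-smooth and

$$\|\nabla Q\|^2=2Q\,\|\nabla\Phi_1\|^2\ge2Q/C_1 .$$

The problem with the single loss $f=\lambda Q/C_1$ is then $\lambda$-smooth, has PL constant $\lambda/C_1^2\ge1$, and vanishes at the origin. So it belongs to $\mathcal F$.

Near $e$ we have $\Phi(x)=2e-x$. Hence $f(e)>0$ and $\nabla f(e)=-\lambda e/C_1$. The perturbed point is $(1-\rho\lambda/C_1,0)$, whose first coordinate is nonpositive, so $\nabla f$ vanishes there. Starting from $x_0=e$, SAM never moves. ∎

### B.2 Stalling caused by a sample's own share

**Lemma B.2.** *SAM stalls if $0<\rho\le1/576$ and $B(1+1/\rho)\le\kappa^{3/2}-11\kappa$. The problems can be chosen with $f(x)=\frac12\|x\|^2$.*

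*Proof.* We define the losses, check the assumptions, and follow the iterates.

**Step 1.** Let $K>8$ solve $K^2(K-8)=B(1+1/\rho)$. The left side increases with $K$ and equals $576$ at $K=12$. At $K=\sqrt\kappa-1$ it equals $\kappa^{3/2}-11\kappa+19\sqrt\kappa-9$. Hence $12\le K\le\sqrt\kappa-1$. Put

$$h=\frac{1+\rho}{K^2},\qquad \ell=h+\frac{K-8}{K^2}.$$

The definition of $K$ and the bound $h\le2/K^2$ give

$$\frac{\rho(K-8)}B=h,\qquad \ell\ge3h,\qquad \ell+2h\le\frac{K-2}{K^2}. \tag{7}$$

Define the $K^2$-Lipschitz function

$$p(a)=K^2\max\big\{0,\ \ell-|a-(1-h)|,\ 2h-|a-(1+\rho-h)|\big\}.$$

Since $\ell-h\ge2h$, we have $p(1)=K-8$. On $[1+\rho-h,\,1+\rho+h]$, the last two entries of the maximum both have slope $-1$, and the last is nonnegative. So $p$ has slope $-K^2$ on that interval. Now set

$$\psi(s,w)=\frac12\int_{s-w}^{s+w}p(a)\,da,\qquad \nabla\psi=\tfrac12\big(p(s+w)-p(s-w),\ p(s+w)+p(s-w)\big).$$

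In the orthonormal coordinates $(s\pm w)/\sqrt2$, the function $\psi$ is a sum of two $K^2$-smooth functions of separate variables. It is therefore $K^2$-smooth. For $\sigma=\pm1$,

$$\nabla\psi(1,0)=(0,K-8),\qquad \sigma\,\partial_s\psi(1+\rho,\sigma h)=-K^2h=-(1+\rho). \tag{8}$$

Take $n\ge K$, and define $2n$ losses on $\mathbb R\times\mathbb R^n$ by

$$f_{i,\sigma}(s,z)=\frac{s^2}2+\frac12\Big(1-\frac Kn\Big)\|z\|^2+\frac K2z_i^2+\sigma\psi(s,z_i),\qquad 1\le i\le n,\quad\sigma=\pm1 .$$

**Step 2.** The average of these losses is $\frac12\|x\|^2$, and each vanishes at the origin. This gives (A2)–(A4). Each loss is smooth with constant $1+K+K^2\le\kappa$. It remains to check nonnegativity.

By (7), $p$ is supported in $[1-1/K,\infty)$, and

$$|\psi|\le\tfrac12\int_{\mathbb R}p\le\tfrac12K^2(\ell^2+4h^2)\le\tfrac12(1-2/K)^2 .$$

If $\psi(s,w)\ne0$, then $s+|w|\ge1-1/K$. In that case Cauchy–Schwarz gives

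$$s^2+Kw^2\ge\frac{(1-1/K)^2}{1+1/K}\ge(1-1/K)^4\ge(1-2/K)^2\ge2|\psi(s,w)| .$$

Thus $f_{i,\sigma}\ge0$, and the problem belongs to $\mathcal F$.

**Step 3.** Start from $x_0=(1,0)$ and consider a fresh run. We claim that for $t\le T$ we have $s_t=1$, and that $z_t$ vanishes on every coordinate not drawn before step $t$.

Assume this at step $t<T$. By (7) and (8), the point $y_t$ has first coordinate $1+\rho$. For each $(i,\sigma)$ in the batch, its $z_i$-coordinate is $\sigma\rho(K-8)/B=\sigma h$. By (8) again,

$$\partial_sf_{i,\sigma}(y_t)=(1+\rho)-(1+\rho)=0 .$$

So $s_{t+1}=1$, whatever $\eta_t$ is. If coordinate $j$ has still not been drawn, every loss in the batch has $z_j$-derivative $(1-K/n)z_j$, so $z_j$ stays zero. This proves the claim.

Consequently $f(x_t)\ge\frac12=f(x_0)$ for all $t\le T$. For large $n$, the run is fresh with probability at least $1-\delta$. ∎

### B.3 A PL function that loses its slope

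The remaining constructions share one function. Let $m=1000$, and fix two $C^\infty$ functions on $\mathbb R$:

- $\chi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le3$;
- $W$ is supported in $(-1,1)$, with $|W|\le\frac1{24}$ and $W(a)=a$ for $|a|\le\frac1{50}$.

Let $L\ge2m$, $\varepsilon=m/L$ and $\bar s\in[1,2]$. Let $Z$ be a closed convex set containing $0$, let $\Pi$ be the projection onto it, and write $D(z)=\|z-\Pi z\|$. Define

$$F_0=\frac m2s^2+\frac L2D(z)^2,\qquad F=F_0-m\bar s\varepsilon\,W\Big(\frac{s-\bar s}\varepsilon\Big)\chi\Big(\frac{D(z)}\varepsilon\Big). \tag{9}$$

Differentiation gives

$$\nabla F(s,z)=(ms,0)\ \text{ if }z\in Z,\qquad \nabla F(\bar s,z)=\big(0,L(z-\Pi z)\big)\ \text{ if }D(z)\ge\varepsilon. \tag{10}$$

**Lemma B.3.** *There is a universal $C_2\ge1$ such that $F$ is $C_2L$-smooth. Moreover, $\frac23F_0\le F\le\frac43F_0$ and $\|\nabla F\|^2\ge19F_0$.*

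*Proof.* The gradient of $\frac12D^2$ is $z-\Pi z$, which is $1$-Lipschitz. The gradient of $\chi(D/\varepsilon)$ is $\varepsilon^{-1}A((z-\Pi z)/\varepsilon)$, where $A(\zeta)=\chi'(\|\zeta\|)\zeta/\|\zeta\|$. The field $A$ vanishes unless $\frac12\le\|\zeta\|\le1$, so it is bounded and Lipschitz with constants independent of the dimension. By the product rule, the correction term in (9) is $O(m/\varepsilon)=O(L)$-smooth.

Let $U=\{|s-\bar s|<\varepsilon,\ D>\varepsilon/2\}$. Outside $U$, the correction and its gradient vanish, and $\|\nabla F\|^2=m^2s^2+L^2D^2\ge2mF_0$.

Inside $U$ we have $\frac12<s<\frac52$ and $LD>m/2$. The correction is at most $m/24\le F_0/3$ in absolute value. Its $z$-gradient has norm at most $m/4\le LD/2$, so $\|\nabla F\|\ge LD/2$. Therefore

$$2mF_0\le\tfrac{25}4m^2+L^2D^2\le26L^2D^2\le104\|\nabla F\|^2 .$$

Since $2m/104>19$, the lemma follows. ∎

**Lemma B.4.** *Let $L=\lambda/(2C_2)$, $\omega=\sqrt\kappa/2$, $n\ge\kappa$ and $Z\subset\mathbb R^{n+1}$. If $\lambda$ exceeds a universal constant, the losses*

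$$f_i(s,z)=F(s,z)+\chi(s)\sin(\omega z_i),\qquad 1\le i\le n, \tag{11}$$

*form a problem in $\mathcal F$.*

*Proof.* For large $\lambda$ we have $L\ge2m$, and $F$ is $\lambda/2$-smooth. The added term has Hessian norm at most $\omega^2+3\omega+\|\chi''\|_\infty\le\kappa/2$. So each $f_i$ is $\kappa$-smooth.

The average $H=f-F$ of the added terms satisfies

$$|H|\le1,\qquad \|\nabla H\|\le3+\frac\omega{\sqrt n}\le4,\qquad \|\nabla^2H\|\le\|\chi''\|_\infty+\frac{3\omega}{\sqrt n}+\frac{\omega^2}n\le\frac\lambda2 .$$

This gives (A2). For $s\le\frac12$, the added terms and their gradients vanish. There Lemma B.3 gives $f_i\ge0$, $f_i(0)=0$ and $\|\nabla f\|^2\ge2f$.

For $s>\frac12$ we have $F_0\ge125$. Then $f_i\ge\frac23F_0-1>0$, $f\le2F_0$ and $\|\nabla F\|\ge8$. Hence $\|\nabla f\|^2\ge\frac14\|\nabla F\|^2\ge4F_0\ge2f$. ∎

### B.4 Stalling caused by the noise of the batch, and the end of the proof

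If $\rho\lambda\ge C_1$, Lemma B.1 applies. Otherwise $\rho<C_1/C\le1/m$. Condition (b) is then exactly the second hypothesis of Lemma B.2, which proves that part of the theorem.

Lemma B.2 also applies if $\rho\lambda<C_1$ and $\rho\kappa^{3/2}\ge4B$, because then

$$B(1+1/\rho)\le2B/\rho\le\kappa^{3/2}/2\le\kappa^{3/2}-11\kappa .$$

Thus SAM stalls unless

$$\rho\lambda<C_1\quad\text{and}\quad\rho\kappa^{3/2}<4B. \tag{12}$$

Under (12) we have $\rho m\le1$ and $\rho\omega^2/B\le1$. In particular, $c:=\cos(\rho\omega^2/B)\ge\frac12$.

Now assume (a) and (12). By (3),

$$C\le\frac\rho{\rho_B}\le\frac{\rho\kappa^{3/2}}B+\rho\lambda\Big(1+\sqrt{\frac\kappa B}\Big)\le4+C_1+\rho\lambda\sqrt{\frac\kappa B}.$$

For $C\ge4+C_1+4C_2m$, this yields

$$\frac{\rho\omega}{\sqrt B}\ge\frac{2C_2m}\lambda=\varepsilon. \tag{13}$$

Use the losses (11) with $Z=(-\infty,0]^{n+1}$ and $\bar s=1+\rho m$, and start from $x_0=(1,0)$. We claim that on a fresh run $s_t=1$, $z_t\in Z$, and $z_t$ vanishes on the coordinates not yet drawn.

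Assume this at step $t<T$, and let $\mathbf 1_S$ be the indicator vector of the batch. By (10),

$$g_t(x_t)=\Big(m,\ \frac\omega B\mathbf 1_S\Big),\qquad y_t=\Big(\bar s,\ z_t+\frac{\rho\omega}B\mathbf 1_S\Big).$$

The positive part of the second component of $y_t$ is $\frac{\rho\omega}B\mathbf 1_S$. By (13), its norm is at least $\varepsilon$. The second identity in (10) then gives

$$g_t(y_t)=\Big(0,\ \frac\omega B(\rho L+c)\mathbf 1_S\Big).$$

For any $\eta_t\ge0$, the update leaves $s$ fixed and makes the coordinates in $S$ nonpositive. This proves the claim.

It follows that $F(x_t)=m/2=f(x_0)$. At most $BT$ coordinates of $z_t$ are nonzero, so $f(x_t)\ge f(x_0)-BT/n$ for all $t\le T$. Taking $n$ large shows that SAM stalls. ∎

## C Proof of Theorem 5.1

To first order in $\rho$, a SAM step on $f_i$ is a gradient step on $f_i+\frac\rho2\|\nabla f_i\|^2$ (see Compagnoni et al., 2023). We arrange for the second term to repel the iterates from a cylinder, outside of which they make no progress in $s$.

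With $\mu=1$, the hypotheses are $\lambda\ge C\sqrt\kappa$ and $C\kappa^{-3/2}\le\rho\le1/\lambda$.

**Step 1.** We first construct the problem. Put

$$b=(200m/\rho)^{2/3},\qquad r=\rho b=200m/\sqrt b .$$

Then $b\ge(200mC)^{2/3}$ and $b/\kappa\le(200m/C)^{2/3}$. By taking $C$ large, we make $r$, $b/\kappa$ and $\rho m$ as small as we wish.

Take $F$ from (9) with $Z=\{0\}\subset\mathbb R^2$, $\bar s=2$ and $L=m\sqrt b$. Then $\varepsilon=b^{-1/2}$ and $L\varepsilon^2=r/200$.

Let $(R,\varphi)$ be the polar coordinates of $\zeta=z/\varepsilon$, and let $\varphi_i=\varphi-2\pi i/3$. Fix a $C^\infty$ cutoff $\tau$ with values in $[0,1]$, equal to $1$ on $[1,4]$ and supported in $[\frac12,5]$. For $i=1,2,3$, define

$$\Psi_i(\zeta)=\tau(R)\Big(\cos\varphi_i+\frac{r\cos2\varphi_i}{4R^2}\Big),\qquad f_i=F+\chi(s)\Psi_i(z/\varepsilon).$$

These losses are $C^\infty$ and vanish at the origin. Since $\sum_i\Psi_i=0$, we have $f=F$. By Lemma B.3, $f$ satisfies (A3) and is smooth with constant $C_2m\sqrt b\le\lambda/2$.

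The added terms are $O(b)$-smooth, so each $f_i$ is $\kappa$-smooth. They are bounded by $2$ in absolute value and vanish unless $s>\frac12$, where $F\ge m/12$. Hence $f_i\ge0$, and the problem belongs to $\mathcal F$.

**Step 2.** Next we write out the update. On the region $\{|s-2|\le\varepsilon/50,\ \|z\|\ge\varepsilon\}$,

$$f_i=2m+\frac m2(s-2)^2+P_i(\zeta),\qquad P_i(\zeta)=\frac r{400}R^2+\Psi_i(\zeta). \tag{14}$$

Let $V=\{|s-2|<\varepsilon/100,\ \|z\|>2\varepsilon\}$. Then $f\ge2m$ on $V$.

There is a universal $C_3$ with $\|\nabla P_i(\zeta)\|\le C_3\|\zeta\|$ for all $\zeta$. Take $C_3r\le\frac12$ and $\rho m\le1$. Then the perturbed point of any $x\in V$ lies in the interior of the region where (14) holds. One step of SAM from $V$ is therefore

$$s^+-2=\big(1-\eta m(1+\rho m)\big)(s-2),\qquad \zeta^+=\zeta-\eta b\,G,\qquad G=\nabla P_i\big(\zeta+r\nabla P_i(\zeta)\big).$$

**Step 3.** Finally we show that $V$ is invariant. Since $\eta\le2/\kappa$ and $\kappa$ is large, $|s^+-2|\le|s-2|$.

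Suppose $R>3$. We have $\|G\|\le2C_3R$ and $\eta b\le2b/\kappa\le1/(6C_3)$. Hence $\|\zeta^+\|\ge\frac23R>2$.

Suppose $2<R\le3$. The derivatives of $P_i$ up to order three are bounded on $\{1\le R\le4\}$, uniformly in $r\le1$. Using Taylor's theorem and $\|\nabla\cos\varphi_i\|^2=\sin^2\varphi_i/R^2$,

$$\begin{aligned}G&=\nabla P_i+\frac r2\nabla\|\nabla P_i\|^2+O(r^2)\\&=\nabla\cos\varphi_i+r\nabla\Big(\frac{R^2}{400}+\frac{\cos2\varphi_i}{4R^2}+\frac{\sin^2\varphi_i}{2R^2}\Big)+O(r^2)\\&=\nabla\cos\varphi_i+r\nabla\Big(\frac{R^2}{400}+\frac1{4R^2}\Big)+O(r^2),\end{aligned}$$

with universal implied constants. The vector $\nabla\cos\varphi_i$ is orthogonal to $\zeta$. For small $r$ we therefore have

$$\Big\langle G,\frac\zeta R\Big\rangle=r\Big(\frac R{200}-\frac1{2R^3}\Big)+O(r^2)\le r\Big(\frac3{200}-\frac1{54}\Big)+O(r^2)<0 .$$

So $\|\zeta^+\|\ge R>2$. In both cases the next iterate lies in $V$, for each of the three samples. ∎

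## D Proof of Theorem 5.2

If (12) fails, SAM stalls by Appendix B.4, and $\Gamma_T\ge1$. If $\eta\lambda(1+\rho\lambda)\ge2$, then on the single loss $\frac\lambda2x^2$ each step multiplies $x$ by a number at most $-1$, and again $\Gamma_T\ge1$. We may thus assume (12) and $\eta\lambda(1+\rho\lambda)<2$. Let $C_4=2+64C_2m^2$.

**Case 1: $\eta\lambda\kappa_B<C_4$.** Use the single loss $\frac12x^2$. Since $\rho\le1$ and $2\eta\le4/\lambda\le\frac12$,

$$\Gamma_T\ge\big(1-\eta(1+\rho)\big)^{2T}\ge(1-2\eta)^{2T}\ge e^{-8\eta T}\ge\exp\Big(-\frac{8C_4T}{\lambda\kappa_B}\Big).$$

**Case 2: $\eta\lambda\kappa_B\ge C_4$.** Here $\eta\lambda\kappa/B\ge\eta\lambda(\kappa_B-1)\ge64C_2m^2$. Use the losses (11) with $Z=\{0\}$ and $\bar s=1$. With $c$ as in Appendix B.4, put

$$q=\eta L(1+\rho L)\in(0,1),\qquad \Sigma=\frac{\eta^2\omega^2(\rho L+c)^2}B,\qquad R_0^2=\frac\Sigma{2q-q^2}.$$

Since $\rho L+c\ge(1+\rho L)/2$,

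$$R_0^2\ge\frac\Sigma{2q}\ge\frac{\eta\kappa}{32BL}\ge\frac{m^2}{L^2}=\varepsilon^2 .$$

Start from $x_0=(1,R_0e_{n+1})$, where $e_{n+1}$ is the last coordinate vector, and consider a fresh run. Suppose that $s_t=1$, that $\|z_t\|=R_0$, and that $z_t$ vanishes on the coordinates $i\le n$ not yet drawn. Then $z_t\perp\mathbf 1_S$, and (10) gives

$$y_t=\Big(1,\ (1+\rho L)z_t+\frac{\rho\omega}B\mathbf 1_S\Big).$$

The second component has norm at least $R_0\ge\varepsilon$. Applying (10) again,

$$s_{t+1}=1,\qquad z_{t+1}=(1-q)z_t-\frac{\eta\omega}B(\rho L+c)\mathbf 1_S .$$

By orthogonality, $\|z_{t+1}\|^2=(1-q)^2R_0^2+\Sigma=R_0^2$, so the induction continues.

Hence $F(x_T)=F(x_0)=f(x_0)$, and $f(x_T)\ge f(x_0)-BT/n$ on a fresh run. The value $f(x_0)>0$ does not depend on $n$. Letting $n\to\infty$ gives $\Gamma_T\ge1$.

Both claims of the theorem follow for any sufficiently large $C\ge8C_4$. ∎
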